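# Shares of Blame in Strategic Games: Completeness for One Defendant, Undecidability for Two

Claude

*Autonomous unpublished manuscript*

## Abstract

A coalition is blamable for a harm if the harm occurred and the coalition could have prevented it. The Shapley value divides this blame among individuals. We study the logic of the resulting shares in one-shot games with a few named agents, the defendants, and any finite number of unnamed agents. For one defendant, we give a sound, weakly complete, and decidable logical system, in a language with one auxiliary kind of term. For two defendants, we prove that no effective sound and complete system exists. In fact, it is undecidable whether some game satisfies a given finite list of statements, each assigning to one of the two defendants none, half, or all of the blame for a propositional formula.

## Introduction

On a November evening in 1968, Nga Li turned left across three lanes of Alvarado Street in Los Angeles and was hit by a taxi. The trial court found both drivers negligent. Under the rule then in force, her own negligence barred her from recovering anything. The Supreme Court of California used the case to replace that rule with liability in proportion to fault (*Li v. Yellow Cab Co.*, 1975). It later held that, for noneconomic damages, a defendant's fault is measured against the fault of everyone responsible, including persons who are not before the court (*DaFonte v. Up-Right, Inc.*, 1992).

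A verdict of this kind names a few agents and says how much of the blame each of them bears for each harm. It need not say how many other people were involved. This paper asks what follows logically from such statements, and whether one can tell if they are consistent.

### From Coalitions to Individuals

Naumov and Tao (2019) formalized blame through the principle of alternative possibilities (Frankfurt 1969). In their semantics, $\mathsf B_C\varphi$ holds when $\varphi$ is true although some joint action of coalition $C$ would have excluded it. They gave a complete axiomatization of this modality, whose central axiom, Joint Responsibility, says that disjoint coalitions can combine their preventive strategies. Complete systems are also known for blame with knowledge (Naumov and Tao 2020) and for blame graded by the cost of prevention (Cao and Naumov 2019). None of these systems divides the blame of a group among its members.

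The usual tool for that division is the Shapley (1953) value. It was applied to blame and responsibility by Friedenberg and Halpern (2019), Yazdanpanah et al. (2019), Baier, Funke, and Majumdar (2021), and Triantafyllou, Singla, and Radanovic (2021). We define the *share* of an agent as her Shapley value in the family of blamable coalitions. In deterministic one-shot games, for a harm that occurred, this is the forward responsibility value of Baier, Funke, and Majumdar. These works define and compute shares in a given model. We know of no earlier completeness or undecidability theorem for the laws that shares obey in all games.

### The Logic of Shares

We add linear inequalities between shares to Naumov and Tao's language, as Fagin, Halpern, and Megiddo (1990) did with probabilities. Formulas mention only the defendants and contain no quantifiers. A game may have any finite number of further agents. We prove the following.

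- With **one defendant**, the logic is decidable and has a weakly complete axiomatization using auxiliary "threshold" terms (Theorems 1–3).
- With **two or more defendants**, validity is $\Pi^0_1$-complete, so no effective complete system exists. Consistency is undecidable already for verdicts that use only the shares $0$, $\frac12$, and $1$, even over finite deterministic games (Theorem 4).

The second result is the main one. Its assumptions are needed: the problem becomes decidable if there is one defendant, if the share $\frac12$ is disallowed, or if the number of agents is bounded.

The result can also be read as the undecidability of an inverse power index problem. The classical inverse problem concerns one voting game with a given set of voters (Alon and Edelman 2010). It is decidable by exhaustive search and NP-hard for weighted games (Diakonikolas and Pavlou 2019). Here, several voting games are induced by one mechanism, and the indices of only two voters are prescribed.

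Both results come from Joint Responsibility. By an inequality of Frankl (2019) on set families, this principle makes the expected proportion of agents needed to prevent a harm subadditive. For one defendant, subadditivity turns out to be the only nontrivial law. When the inequality is a nondegenerate equality, the unnamed agents must form a committee with integer quotas. A second defendant lets a verdict impose quadratic equations on these quotas. The general idea of obtaining integers from the equality cases of an extremal inequality appears in the work of Hatami and Norine (2011) on graph densities.

### Paper Outline

The next section defines the language and its semantics. The four sections after it present the axioms for one defendant, sample derivations, soundness, and completeness. We then prove undecidability for two defendants and close with open questions.

## Syntax and Semantics

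Fix a finite nonempty set $\mathcal D$ of *defendants* and a countably infinite set of propositional variables.

**Definition 1.** The language $\Phi$ is given by the grammar
$$\varphi ::= p \mid \neg\varphi \mid \varphi\to\varphi \mid \mathsf N\varphi \mid \mathsf B_C\varphi \mid r_1\mathsf S_{a_1}\varphi_1+\dots+r_m\mathsf S_{a_m}\varphi_m\ge r,$$
where $C\subseteq\mathcal D$, $a_i\in\mathcal D$, $m\ge0$, and $r_i,r$ are rational numbers.

We read the term $\mathsf S_a\varphi$ as "the share of $a$ in the blame for $\varphi$". The other Boolean connectives, the constants $\top$ and $\bot$, and other linear equations and inequalities are abbreviations.

**Definition 2.** A *game* $(A,\Delta,\Omega,P,\pi)$ consists of a finite set of agents $A\supseteq\mathcal D$, a nonempty set $\Delta$ of actions, a set $\Omega$ of outcomes, a set $P\subseteq\Delta^A\times\Omega$ of plays, and a map $\pi$ from variables to sets of plays. A game is *ordinary* if $\Delta$ and $\Omega$ are finite and each profile in $\Delta^A$ occurs in exactly one play.

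These are Naumov and Tao's games, except that each game has its own finite set of agents.

A coalition $C\subseteq A$ *can prevent* a set $X$ of plays if there is $s\in\Delta^C$ such that no play in $X$ agrees with $s$ on $C$. Let $W(X)$ be the family of all such coalitions. An *upset* is a family of subsets of a given set that is closed under supersets.

**Lemma 1.** *For all sets $X,Y$ of plays:*

1. *$W(X)$ is an upset;*
2. *if $X\subseteq Y$, then $W(Y)\subseteq W(X)$;*
3. *if $C\in W(X)$ and $D\in W(Y)$ are disjoint, then $C\cup D\in W(X\cup Y)$;*
4. *$\varnothing\in W(X)$ if and only if $X=\varnothing$.*

*Proof.* For item 1, extend a preventing profile arbitrarily. For item 2, keep the same profile. For item 3, take the union of the two profiles. For item 4, note that every play agrees with the empty profile. ∎

An agent $a\notin C$ is *pivotal for $C$* in an upset $F$ if $C\notin F$ and $C\cup\{a\}\in F$. The Shapley value $\mathrm{Sh}_a(F)$ is the probability that $a$ is pivotal for the set of her predecessors in a uniformly random ordering of $A$.

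For a finite set $H$, let $H_t$ be a random subset that contains each element independently with probability $t$. Ordering the agents by independent uniform arrival times in $[0,1]$ gives Owen's (1972) formula
$$\mathrm{Sh}_a(F)=\int_0^1\Pr\big[a\text{ is pivotal for }(A\setminus\{a\})_t\text{ in }F\big]\,dt.\tag{1}$$
The value is $0$ exactly when $a$ is pivotal for no subset of $A\setminus\{a\}$. It is $1$ exactly when she is pivotal for all of them.

**Definition 3.** Truth at a play is defined recursively. We write $W(\varphi)$ for $W(X)$, where $X$ is the set of plays at which $\varphi$ is true.

1. A variable $p$ is true at the plays in $\pi(p)$. Negation and implication are classical.
2. $\mathsf N\varphi$ is true if $\varphi$ is true at all plays.
3. $\mathsf B_C\varphi$ is true if $\varphi$ is true and $C\in W(\varphi)$.
4. The term $\mathsf S_a\varphi$ has value $\mathrm{Sh}_a(W(\varphi))$ if $\varphi$ is true, and $0$ otherwise. An inequality is true if the values of its terms satisfy it.

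A formula is *valid* if it is true at every play of every game, and *satisfiable* if it is true at some play of some game.

In the opening example, suppose that either driver alone could have avoided the collision and that nobody else had any influence. Then each has share $\frac12$. If a third person could also have prevented it alone, each share is $\frac13$.

**Definition 4.** A *finding* $\langle a,\varphi,r\rangle$ is the formula $\varphi\wedge(\mathsf S_a\varphi=r)$, where $\varphi$ is propositional. A *verdict* is a conjunction of findings.

## Axioms

Let $F$ be an upset on an $n$-element set $H$. Define
$$g_F(t)=\Pr[H_t\notin F],\qquad \tau(F)=\int_0^1 g_F(t)\,dt .$$
We call $\tau(F)$ the *threshold* of $F$. If $f_j$ is the fraction of $j$-element sets that are not in $F$, then $g_F(t)=\sum_j f_j\binom nj t^j(1-t)^{n-j}$. Hence
$$\tau(F)=\frac{f_0+\dots+f_n}{n+1}.\tag{2}$$
In particular, $\tau(F)=0$ if and only if $\varnothing\in F$.

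For $L\subseteq H$ and $0\le k\le|L|+1$, the *quota family* $Q(L,k)$ consists of the sets $C\subseteq H$ with $|C\cap L|\ge k$. Elements outside $L$ do not affect its function $g$. Thus, by (2), its threshold is $k/(|L|+1)$.

Our logical system is for the case $\mathcal D=\{a\}$. Its language $\Phi^+$ extends $\Phi$ by allowing *threshold terms* $\mathsf T_C\varphi$, for $C\subseteq\{a\}$, in inequalities. The value of $\mathsf T_C\varphi$ is the threshold of the upset
$$\{X\subseteq A\setminus\{a\} : X\cup C\in W(\varphi)\}.$$
It measures how much outside help $C$ needs to prevent $\varphi$. We write $\mathsf T_a$ for $\mathsf T_{\{a\}}$. A *threshold inequality* is an inequality whose outermost terms are all threshold terms.

The axioms are the propositional tautologies and the following formulas.

1. **S5:** $\mathsf N\varphi\to\varphi$, $\ \mathsf N(\varphi\to\psi)\to(\mathsf N\varphi\to\mathsf N\psi)$, and $\neg\mathsf N\varphi\to\mathsf N\neg\mathsf N\varphi$.
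2. **Arithmetic:** each Boolean combination of inequalities that is true under all assignments of rational numbers to its outermost terms.
3. **Range:** $0\le\mathsf T_a\varphi\le\mathsf T_\varnothing\varphi\le1$.
4. **None to Blame:** $(\mathsf T_\varnothing\varphi=0)\leftrightarrow\mathsf N\neg\varphi$.
5. **Blame for Cause:** $\mathsf N(\varphi\to\psi)\to\mathsf T_C\varphi\le\mathsf T_C\psi$.
6. **Subadditivity:** $\mathsf T_{C\cup D}(\varphi\vee\psi)\le\mathsf T_C\varphi+\mathsf T_D\psi$, where $C\cap D=\varnothing$.
7. **Fairness:** $\theta\to\mathsf N\theta$ and $\neg\theta\to\mathsf N\neg\theta$, where $\theta$ is a threshold inequality.
8. **Blame:** $\mathsf B_C\varphi\leftrightarrow\varphi\wedge(\mathsf T_C\varphi\le0)$.
9. **Share:** $\varphi\to\mathsf S_a\varphi=\mathsf T_\varnothing\varphi-\mathsf T_a\varphi$ and $\neg\varphi\to\mathsf S_a\varphi=0$.

The rules are Modus Ponens and Necessitation for $\mathsf N$, and $\vdash$ denotes derivability. Axioms 4, 5, and 7 are numerical versions of Naumov and Tao's axioms with the same names. Subadditivity takes the place of Joint Responsibility.

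## Examples of Derivations

The first example concerns a defendant who could have prevented two harms on her own. Charging her with them separately never lowers her total share.

**Lemma 2.** $\vdash\varphi\wedge\psi\wedge\mathsf B_a(\varphi\vee\psi)\to\mathsf S_a(\varphi\vee\psi)\le\mathsf S_a\varphi+\mathsf S_a\psi$.

*Proof.* Assume the antecedent. Blame and Range give $\mathsf T_a(\varphi\vee\psi)=0$. Necessitation gives $\mathsf N(\varphi\to\varphi\vee\psi)$ and $\mathsf N(\psi\to\varphi\vee\psi)$. Thus $\mathsf T_a\varphi=\mathsf T_a\psi=0$ by Blame for Cause and Range. By Share, each of the three shares equals the corresponding term $\mathsf T_\varnothing$. Now apply Subadditivity with $C=D=\varnothing$. ∎

The second example is needed for completeness.

**Lemma 3.** $\vdash\mathsf N(\varphi\leftrightarrow\psi)\to\mathsf T_C\varphi=\mathsf T_C\psi$.

*Proof.* In S5, the antecedent implies both $\mathsf N(\varphi\to\psi)$ and $\mathsf N(\psi\to\varphi)$. Apply Blame for Cause to each. ∎

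## Soundness

Upsets $F_1,F_2,F_3$ on a finite set $H$ are *cross-dependent* if there are no pairwise disjoint sets $C_1\in F_1$, $C_2\in F_2$, $C_3\in F_3$. The next inequality is due to Frankl (2019). We give a proof because we will reuse its induction step.

**Lemma 4.** *If $F_1,F_2,F_3$ are cross-dependent, then $\tau(F_1)+\tau(F_2)+\tau(F_3)\ge1$.*

*Proof.* Let $n=|H|$ and write $\lambda(F)=f_0+\dots+f_n$, as in (2). We prove $\sum_i\lambda(F_i)\ge n+1$ by induction on $n$. By cross-dependence, one of the families omits $\varnothing$, say $F_1$. If $n=0$, then $\lambda(F_1)=1$ and we are done.

Let $n\ge1$ and $x\in H$. To *hand $x$ to $F_1$* is to pass to the upsets
$$F_1'=\{C\subseteq H\setminus\{x\}: C\cup\{x\}\in F_1\},\qquad F_i'=\{C\subseteq H\setminus\{x\}: C\in F_i\}\quad(i=2,3).$$
They are cross-dependent, so $\sum_i\lambda(F_i')\ge n$ by the induction hypothesis.

Now choose $x$ uniformly at random. A uniform $j$-subset of $H\setminus\{x\}$ is then a uniform $j$-subset of $H$, and adding $x$ to it gives a uniform $(j+1)$-subset. Hence the average of $\lambda(F_1')$ is $\lambda(F_1)-1$. For $i=2,3$, the average of $\lambda(F_i')$ is at most $\lambda(F_i)$. Therefore $\sum_i\lambda(F_i)-1\ge n$. ∎

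The *dual* of an upset $K$ is the upset $K^*=\{C: H\setminus C\notin K\}$. It satisfies $K^{**}=K$ and $g_{K^*}(t)=1-g_K(1-t)$, so $\tau(K^*)=1-\tau(K)$. We say that $K$ *absorbs* upsets $F$ and $G$ if $C\cup D\in K$ for all disjoint $C\in F$ and $D\in G$.

**Lemma 5.** *If $K$ absorbs $F$ and $G$, then $F,G,K^*$ are cross-dependent, and $\tau(K)\le\tau(F)+\tau(G)$.*

*Proof.* Suppose that $C\in F$, $D\in G$, and $E$ are pairwise disjoint. Then $H\setminus E\supseteq C\cup D\in K$, so $E\notin K^*$. The inequality follows from Lemma 4. ∎

**Theorem 1.** *For $\mathcal D=\{a\}$, every derivable formula of $\Phi^+$ is valid.*

*Proof.* S5, Arithmetic, and the two rules are standard. Range and Blame for Cause follow from items 1 and 2 of Lemma 1. Subadditivity follows from item 3 and Lemma 5. The term $\mathsf T_C\varphi$ has value $0$ exactly when $C\in W(\varphi)$. This gives Blame and, by item 4, None to Blame. Fairness holds because threshold terms have the same value at all plays. For Share, observe that the integrand in (1) is the difference of the two functions $g$ whose integrals are $\mathsf T_\varnothing\varphi$ and $\mathsf T_a\varphi$. ∎

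## Completeness

We use a finite version of Naumov and Tao's canonical game, in which actions are vetoes.

**Lemma 6.** *Let $A$ and $U$ be finite sets. Suppose that families $F(X)\subseteq2^A$, for $X\subseteq U$, have the four properties in Lemma 1. Then there is a set of plays with actions $2^U$ and outcomes $U$ such that every outcome occurs, and $F(X)$ is exactly the family of coalitions that can prevent the outcome from being in $X$.*

*Proof.* Say that a profile $\delta$ *vetoes* $X$ if $\{c\in A:\delta(c)=X\}\in F(X)$. Let $(\delta,w)$ be a play if $w$ lies in no set vetoed by $\delta$. The profile in which everybody chooses $\varnothing$ vetoes no nonempty set, so every outcome occurs. A coalition in $F(X)$ prevents $X$ by choosing $X$ unanimously.

Conversely, suppose that $C$ prevents $X$ by a profile $s$. Extend $s$ to a profile $\delta$ in which all other agents choose $\varnothing$. Let $X_1,\dots,X_m$ be the distinct nonempty sets vetoed by $\delta$, and let $C_i$ be the set of agents who choose $X_i$. The sets $C_i$ are pairwise disjoint subsets of $C$. Also $X\subseteq\bigcup_i X_i$, because $s$ prevents $X$. Property 3, or property 4 if $m=0$, gives $\bigcup_i C_i\in F(\bigcup_i X_i)$. Hence $C\in F(X)$ by properties 1 and 2. ∎

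For a formula $\varphi$, let $\Sigma$ be the set of its subformulas, including those inside terms. An *atom* is a conjunction that chooses either $\psi$ or $\neg\psi$ for each $\psi\in\Sigma$. We write $\psi\in w$ if atom $w$ chooses $\psi$. For a set $X$ of atoms, $\widehat X$ is their disjunction.

**Theorem 2.** *For $\mathcal D=\{a\}$, every valid formula of $\Phi^+$ is derivable.*

*Proof.* Suppose that $\nvdash\varphi$, and let $\Gamma$ be a maximal consistent set containing $\neg\varphi$. Let $U$ be the set of atoms $w$ such that $\mathsf N\neg w\notin\Gamma$. Each of them is consistent, and the atom $w_0$ that belongs to $\Gamma$ is among them. Put $[\psi]=\{w\in U:\psi\in w\}$. By S5 reasoning, $\Gamma$ contains $\mathsf N\widehat U$ and $\mathsf N(\psi\leftrightarrow\widehat{[\psi]})$ for each $\psi\in\Sigma$. For $X\subseteq U$, it contains $\mathsf N\neg\widehat X$ exactly when $X=\varnothing$.

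For $w\in U$ and each $\theta\in\Sigma$ of one of the following three forms, define a formula $\theta^w$.

- If $\theta$ is $\mathsf N\chi$, then $\theta^w=\theta$.
- If $\theta$ is $\mathsf B_C\chi$, then $\theta^w$ is $\mathsf T_C\chi\le0$ when $\chi\in w$, and $0\ge1$ otherwise.
- If $\theta$ is an inequality, replace each outermost term $\mathsf S_a\chi$ by $\mathsf T_\varnothing\chi-\mathsf T_a\chi$ when $\chi\in w$, and by $0$ otherwise.

In each case $\vdash w\to(\theta\leftrightarrow\theta^w)$. We claim that
$$\theta\in w\quad\text{if and only if}\quad\theta^w\in\Gamma.\tag{3}$$
Suppose that $\theta^w\in\Gamma$ and $\theta\notin w$. Then $\mathsf N\theta^w\in\Gamma$ by Fairness or S5, and $\vdash\theta^w\to\neg w$. Thus $\mathsf N\neg w\in\Gamma$, which contradicts $w\in U$. The other direction is the same argument applied to $\neg\theta^w$.

By the axioms and Lemma 3, $\Gamma$ contains the following finitely many constraints, for $X,Y\subseteq U$ and $\psi\in\Sigma$:

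- $0\le\mathsf T_a\widehat X\le\mathsf T_\varnothing\widehat X\le1$;
- $\mathsf T_C\widehat X\le\mathsf T_C\widehat Y$ when $X\subseteq Y$;
- $\mathsf T_{C\cup D}\widehat{X\cup Y}\le\mathsf T_C\widehat X+\mathsf T_D\widehat Y$ when $C\cap D=\varnothing$;
- $\mathsf T_\varnothing\widehat X=0$ when $X=\varnothing$, and its negation otherwise;
- $\mathsf T_C\psi=\mathsf T_C\widehat{[\psi]}$;
- whichever of $\theta^w$ and $\neg\theta^w$ belongs to $\Gamma$, for each $\theta$ and $w$ above.

By Arithmetic, some assignment $v$ of rational numbers to terms satisfies all of them. Choose a positive integer $q$ such that all the numbers $k_C(X)=q\,v(\mathsf T_C\widehat X)$ are integers. Let $H$ be a set of $q-1$ new agents, let $A=H\cup\{a\}$, and put
$$F(X)=\{D\subseteq A: |D\cap H|\ge k_{D\cap\{a\}}(X)\}.$$
The first four groups of constraints give the four properties in Lemma 1. Take the plays from Lemma 6, and make each variable $p\in\Sigma$ true at the plays with outcome in $[p]$.

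We show by induction that $\psi\in\Sigma$ is true at a play $(\delta,w)$ if and only if $\psi\in w$. Variables and Boolean connectives are immediate. Since every outcome occurs, $\mathsf N\chi$ is true if and only if $[\chi]=U$. This is equivalent to $\mathsf N\chi\in\Gamma$ and hence, by (3), to $\mathsf N\chi\in w$.

If the statement holds for $\chi$, then $W(\chi)=F([\chi])$. Thus the value of $\mathsf T_C\chi$ in the game is
$$\tau\big(Q(H,k_C([\chi]))\big)=k_C([\chi])/q=v(\mathsf T_C\chi).$$
So a blame formula or an inequality $\theta$ is true at $(\delta,w)$ exactly when $v$ satisfies $\theta^w$. By the choice of $v$ and by (3), this is equivalent to $\theta\in w$.

Therefore $\varphi$ is false at any play with outcome $w_0$. ∎

From now on $\mathcal D$ is arbitrary. We write $|\varphi|$ for the length of $\varphi$.

**Lemma 7.** *If $\varphi$ is satisfied in a game, then it is satisfied in a game with the same agents, at most $2^{|\varphi|}$ outcomes, and at most $2^{2^{|\varphi|}}$ actions.*

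*Proof.* Let $U$ be the set of atoms true at some play of the given game, and let $F(X)=W(\widehat X)$. Apply Lemma 6 and interpret the variables as above. By induction, each $\psi\in\Sigma$ is true at a new play $(\delta,w)$ exactly when $\psi\in w$, and $W(\psi)$ is the same in both games. Indeed, the truth of $\mathsf N\chi$ depends only on whether all atoms in $U$ choose $\chi$. The truth of any other compound formula depends only on the truth values and the families $W$ of its immediate subformulas. ∎

In particular, the satisfiable formulas are recursively enumerable.

**Theorem 3.** *Satisfiability is decidable in each of the following cases:*

1. *there is one defendant;*
2. *a bound on the number of agents is part of the input;*
3. *every inequality in the formula compares a single share with $0$ or with $1$.*

*Proof.* In case 1, the axioms form a decidable set, so the unsatisfiable formulas are also recursively enumerable by Theorems 1 and 2. Case 2 follows from Lemma 7.

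In case 3, suppose that a game satisfies $\varphi$. For each term $\mathsf S_a\psi$ in $\varphi$, fix a subset of $A\setminus\{a\}$ for which $a$ is pivotal in $W(\psi)$ and a subset for which she is not, whenever these exist. Group the agents outside $\mathcal D$ into at most $4^{|\varphi|}$ blocks according to which fixed sets they belong to.

Repeat the proof of Lemma 7 with each block as a single agent. A set of defendants and blocks is put in $F(X)$ if the original agents that it comprises form a coalition in $W(\widehat X)$. The four properties still hold. Because of the fixed sets, each share is $0$ in the new game exactly when it was $0$ before, and likewise for $1$. Thus $\varphi$ is satisfied with at most $|\mathcal D|+4^{|\varphi|}$ agents, and case 2 applies. ∎

## Undecidability

### Equality Forces Quotas

We first determine when Lemma 5 is tight. The next lemma is the equality case of Frankl's inequality in the form that we need. We prove it in full but claim no priority for it.

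**Lemma 8.** *Suppose that $K$ absorbs $F$ and $G$, that $\tau(F),\tau(G)>0$, and that $\tau(K)=\tau(F)+\tau(G)<1$. Then there are $L\subseteq H$ and positive integers $k,h$ with $k+h\le|L|$ such that*
$$F=Q(L,k),\qquad G=Q(L,h),\qquad K=Q(L,k+h).$$

*Proof.* The upsets $F_1=F$, $F_2=G$, and $F_3=K^*$ are cross-dependent. Their thresholds are positive and sum to $1$, so each of them is nonempty and omits $\varnothing$. Call a triple of pairwise disjoint sets $(C_1,C_2,C_3)$ *losing* if $C_i\notin F_i$ for each $i$.

**Claim 1.** *A losing triple leaves at least two elements of $H$ uncovered.*

*Proof of Claim.* Consider the induction step of Lemma 4 when $\sum_i\lambda(F_i)=n+1$. The new sum is at least $n$ for every $x$, and at most $n$ on average. Hence it equals $n$ for every $x$. In other words, handing any element to any family that omits $\varnothing$ preserves equality.

Given a losing triple, hand the elements of each $C_i$ to the $i$th family, one at a time. No subset of $C_i$ is in $F_i$, so all three families omit $\varnothing$ throughout. If $m$ elements remain at the end, the three values of $\lambda$ sum to $m+1$, and each is at least $1$. Thus $m\ge2$. ∎

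A *frame* is a losing triple that leaves exactly two elements uncovered. By Claim 1, each of these two elements is pivotal for $C_i$ in $F_i$, for every $i$.

**Claim 2.** *Let $i\ne j$. Suppose that $y$ is pivotal for $D$ in $F_j$, and that $C\notin F_i$ is disjoint from $D\cup\{y\}$. Then some frame with $C\subseteq C_i$ leaves $y$ uncovered.*

*Proof of Claim.* Let $l$ be the third index, and let $R=H\setminus(D\cup\{y\})$. We have $R\in F_i$, since otherwise $R$, $D$, and $\varnothing$ would form a losing triple that leaves only $y$ uncovered. Add the elements of $R\setminus C$ to $C$ one at a time. At some point we find a set $C_i$ with $C\subseteq C_i\subseteq R$ and an element $z\in R$ that is pivotal for $C_i$ in $F_i$. Put $C_j=D$ and $C_l=R\setminus(C_i\cup\{z\})$. Cross-dependence gives $C_l\notin F_l$, so this triple is a frame that leaves $y$ and $z$ uncovered. ∎

Let $L$ be the set of elements that are pivotal for some set in at least one of the three families.

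**Claim 3.** *If $C\notin F_i$ and $y\in L\setminus C$, then some frame with $C\subseteq C_i$ leaves $y$ uncovered.*

*Proof of Claim.* We use induction on $|C|$. If $C=\varnothing$, any frame that leaves $y$ uncovered will do. Claim 2, applied to the empty set and a family other than one in which $y$ is pivotal, provides such a frame.

Otherwise, pick $x\in C$ and take a frame for $C\setminus\{x\}$. At least one of its two sets $C_j$ with $j\ne i$ omits $x$. That set is disjoint from $C$, and $y$ is pivotal for it in $F_j$. Apply Claim 2. ∎

We can now prove an exchange property. Suppose that $x$ is pivotal for $C$ in $F_i$, and let $y\in L\setminus(C\cup\{x\})$. Take a frame from Claim 3, and choose $j\neq i$ with $x\notin C_j$. The sets $C\cup\{x\}\in F_i$ and $C_j\cup\{y\}\in F_j$ are disjoint. Hence the set $E$ of all remaining elements is not in the third family. Thus $C$, $C_j$, and $E$ form a frame that leaves $x$ and $y$ uncovered. It follows that $C\cup\{y\}\in F_i$.

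Membership in $F_i$ depends only on the intersection with $L$. Let $k_i\ge1$ be the least size of a member of $F_i$. A member of that size lies in $L$, and each of its elements is pivotal for the set of the others. By repeated exchanges, every $k_i$-subset of $L$ is in $F_i$. So $F_i=Q(L,k_i)$.

Since the thresholds sum to $1$, we have $k_1+k_2+k_3=|L|+1$. Therefore $K=F_3^*=Q(L,k_1+k_2)$. ∎

### Arithmetic of Quotas

Let $\operatorname{tri}(k)=k(k+1)/2$. A *triangular system* is a finite set of equations in unknowns $k_1,\dots,k_m$, each of one of the forms
$$\sum_{i\in I}k_i=\sum_{j\in J}k_j\qquad\text{or}\qquad\sum_{i\in I}\operatorname{tri}(k_i)=\sum_{j\in J}\operatorname{tri}(k_j).$$
Here $I$ and $J$ are nonempty lists of indices, possibly with repetitions.

**Lemma 9.** *Solvability of triangular systems in positive integers is $\Sigma^0_1$-hard.*

*Proof.* By the Davis–Putnam–Robinson–Matiyasevich theorem (Matiyasevich 1993), it is $\Sigma^0_1$-complete to determine whether a polynomial with integer coefficients has a root in positive integers. Move the negative monomials to the other side and introduce an unknown for each subterm. This gives an equisolvable system of equations of the forms $x=y$, $z=x+y$, $x=1$, and $z=xy$.

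The first two forms are allowed. For positive integers,
$$x=1\iff\operatorname{tri}(x+x)=3\operatorname{tri}(x),$$
$$z=xy\iff\operatorname{tri}(x+y)+\operatorname{tri}(z)+\operatorname{tri}(1)=\operatorname{tri}(x)+\operatorname{tri}(y)+\operatorname{tri}(z+1).$$
New unknowns for $1$, $x+x$, $x+y$, and $z+1$ put these conditions in the required form. ∎

Triangular numbers appear when the threshold is split into two parts:
$$\mu(F)=\int_0^1t\,g_F(t)\,dt,\qquad\nu(F)=\int_0^1(1-t)\,g_F(t)\,dt .$$
Both lie in $[0,\frac12]$, and their sum is $\tau(F)$. As in (2), we obtain
$$\mu(F)=\frac{\sum_{j}(j+1)f_j}{(n+1)(n+2)},\qquad \mu(Q(L,k))=\frac{\operatorname{tri}(k)}{q(q+1)}\quad\text{for }q=|L|+1.\tag{4}$$
Writing $\tau=\tau(F)$, the function $(t-\tau)\big(g_F(t)-\mathbf 1_{t<\tau}\big)$ is nonnegative. Its integral is $\mu(F)-\tau^2/2$, so
$$\tau(F)^2\le2\mu(F).\tag{5}$$

We also need families that store prescribed numbers. A family is *layered at $j$* if it contains every set of size greater than $j$ and no set of size less than $j$. On $n$ elements, such a family is an upset with threshold between $\frac j{n+1}$ and $\frac{j+1}{n+1}$. Thus, for layered families $F$ and $G$,
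$$\tau(G)-\tau(F)>\tfrac1{n+1}\quad\text{implies}\quad G\subseteq F.\tag{6}$$

**Lemma 10.** *Let $n\ge2$ be even, let $0<\rho<\frac12$, and suppose that $(n+2)\rho$ is an integer. On an $n$-element set there is a layered family with $\mu=\rho$, and there is one with $\nu=\rho$.*

*Proof.* Put $M=(n+1)(n+2)\rho$. Choose $j\le n$ with $\operatorname{tri}(j)\le M<\operatorname{tri}(j+1)$, and let $f=(M-\operatorname{tri}(j))/(j+1)\in[0,1)$. The number
$$f\binom nj=(n+2)\rho\binom{n+1}{j+1}-\frac n2\binom{n-1}{j-1}$$
is an integer, where the last binomial coefficient is $0$ if $j=0$. Take a family layered at $j$ that omits exactly this many sets of size $j$. By (4), it has $\mu=\rho$.

For the second statement, apply the first to $\frac12-\rho$ and take the dual. The dual of a layered family is layered, and $\nu(F^*)=\frac12-\mu(F)$. ∎

### What Two Defendants Can Measure

Fix distinct defendants $a$ and $b$ and variables $u,u',v,v'$. In any game, let $H=A\setminus\{a,b\}$. The *control findings* are
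$$\langle a,u,1\rangle,\quad\langle a,u\to u',1\rangle,\quad\langle b,v,1\rangle,\quad\langle b,v\to v',1\rangle,\quad\langle a,\top,0\rangle.$$

Suppose that they are true at a play. Then $W(u)$ and $W(u\to u')$ both consist of exactly the coalitions containing $a$. Since $\neg u$ implies $u\to u'$, agent $a$ alone can prevent $u$, and she alone can prevent $\neg u$. The same holds for $b$ and $v$. We call $u$ and $v$ the *switches* of $a$ and $b$. Also $W(\top)=\varnothing$: every member of $W(\top)\subseteq W(u)$ contains $a$, so $a$ would be pivotal in $W(\top)$ if it had a member.

A formula $\varphi$ is *external* if membership of a coalition in $W(\varphi)$ depends only on its intersection with $H$. We then write $g_\varphi$, $\tau(\varphi)$, $\mu(\varphi)$, and $\nu(\varphi)$ for the quantities attached to the upset $W(\varphi)\cap2^H$ on $H$. The findings $\langle a,\varphi,0\rangle$ and $\langle b,\varphi,0\rangle$ together say exactly that $\varphi$ is true and external. The formula $\bot$ is external with $g_\bot=0$. Under the control findings, $\top$ is external with $g_\top=1$.

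Define
$$\alpha(\varphi,\psi)=\varphi\vee(\psi\wedge u),\qquad\beta(\varphi,\psi,\chi)=\varphi\vee(\psi\wedge u)\vee(\chi\wedge v)\vee(u\wedge v).$$

**Lemma 11.** *Suppose that the control findings hold, that $\varphi,\psi,\chi$ are external, and that $\varphi\to\psi$ and $\varphi\to\chi$ are tautologies. Then*
$$\mathrm{Sh}_a\big(W(\alpha(\varphi,\psi))\big)=\tau(\psi)-\tau(\varphi),$$
$$\mathrm{Sh}_a\big(W(\beta(\varphi,\psi,\chi))\big)=\tfrac12-\nu(\chi)+\mu(\psi)-\mu(\varphi).$$

*Proof.* Both formulas are equivalent to formulas of the form
$$\gamma=\gamma_{ab}\vee(\gamma_a\wedge v)\vee(\gamma_b\wedge u)\vee(\gamma_\varnothing\wedge u\wedge v).$$
The tuple $(\gamma_{ab},\gamma_a,\gamma_b,\gamma_\varnothing)$ is $(\varphi,\varphi,\psi,\psi)$ for $\alpha$ and $(\varphi,\chi,\psi,\top)$ for $\beta$. We regard the subscripts as subsets of $\{a,b\}$. Each $\gamma_D$ is external, and $\gamma_{D'}$ implies $\gamma_D$ whenever $D\subseteq D'$.

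We claim that, for $C\subseteq H$ and $D\subseteq\{a,b\}$,
$$C\cup D\in W(\gamma)\iff C\in W(\gamma_D).$$
Suppose that $C$ prevents $\gamma_D$, and let the members of $D$ make their switches false. Any disjunct of $\gamma$ that could still be true has a subscript $D'\supseteq D$, and so implies $\gamma_D$. Thus $\gamma$ is prevented.

Conversely, suppose that $C\cup D$ prevents $\gamma$, and let the members of $\{a,b\}\setminus D$ make their switches true. This prevents $\gamma_D$, so $C\cup\{a,b\}\in W(\gamma_D)$. Since $\gamma_D$ is external, $C\in W(\gamma_D)$.

Now apply (1) and condition on whether $b$ is in the random set:
$$\mathrm{Sh}_a(W(\gamma))=\int_0^1\Big((1-t)\big(g_{\gamma_\varnothing}(t)-g_{\gamma_a}(t)\big)+t\big(g_{\gamma_b}(t)-g_{\gamma_{ab}}(t)\big)\Big)\,dt .$$
Substituting the two tuples gives the two equations. ∎

Let $\mathrm{Link}(\varphi,\psi,\chi)$ be the finding $\langle a,\beta(\varphi,\psi,\chi),\frac12\rangle$. Under the assumptions of Lemma 11, it holds if and only if
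$$\mu(\psi)-\mu(\varphi)=\nu(\chi).$$

We define $\mathrm{Add}(\varphi,\psi,\chi)$ as the conjunction of the following six findings. Each use of $\mathrm{Add}$ takes five fresh variables $x,y,z,z_1,z_2$, and $\sigma$ stands for $x\wedge y\wedge z$.

| Findings | What they express |
|---|---|
| $\mathrm{Link}(\bot,\varphi,z_1)$, $\mathrm{Link}(\bot,x,z_1)$ | $\mu(\varphi)=\nu(z_1)=\mu(x)$ |
| $\mathrm{Link}(\bot,\chi,z_2)$, $\mathrm{Link}(\bot,\sigma,z_2)$ | $\mu(\chi)=\nu(z_2)=\mu(\sigma)$ |
| $\mathrm{Link}(\bot,\psi,z)$, $\mathrm{Link}(\sigma,x,z)$ | $\mu(\psi)=\nu(z)=\mu(x)-\mu(\sigma)$ |

If the control findings hold and all arguments of these links are external, then $\mathrm{Add}(\varphi,\psi,\chi)$ implies
$$\mu(\varphi)=\mu(\psi)+\mu(\chi).\tag{7}$$

### The Reduction

Let $\mathcal E$ be a triangular system in unknowns $k_1,\dots,k_m$, where $m\ge1$. We may assume that it contains the trivial equation $5\operatorname{tri}(k_i)=5\operatorname{tri}(k_i)$ for each $i$, written with five summands on each side. These equations will provide an upper bound in Lemma 12.

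Take new variables $p_0,p_1,\dots,p_m$ and $d_1,\dots,d_m$. We associate two lists of variables with each equation of $\mathcal E$.

- For an equation between sums of triangular numbers, the lists are $(p_i)_{i\in I}$ and $(p_j)_{j\in J}$.
- For a linear equation, the first list is $(d_i)_{i\in I}$ followed by $(p_j)_{j\in J}$. The second is $(d_j)_{j\in J}$ followed by $(p_i)_{i\in I}$.

**Definition 5.** The verdict $V(\mathcal E)$ consists of the following findings.

1. The control findings.
2. $\langle a,\alpha(\bot,p_0),\frac12\rangle$ and, for $1\le i\le m$, $\langle a,\alpha(p_i,p_i\vee p_0),\frac12\rangle$.
3. $\mathrm{Add}(p_i\vee p_0,\,p_0,\,d_i)$ for $1\le i\le m$.
4. For each list $\chi_1,\dots,\chi_\ell$ of each equation, $\mathrm{Add}(w_s,w_{s-1},\chi_s)$ for $1\le s\le\ell$. Here $w_0=p_0$, and $w_1,\dots,w_\ell$ are fresh variables, except that the two lists of the same equation share their last variable $w$.
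5. $\langle a,\varphi,0\rangle$ and $\langle b,\varphi,0\rangle$ for each formula $\varphi$, other than $\bot$, used above as an argument of $\alpha$ or $\beta$.

**Lemma 12.** *If $V(\mathcal E)$ is satisfied in some game, then $\mathcal E$ has a solution in positive integers.*

*Proof.* By items 1 and 5, Lemma 11 applies to every use of $\alpha$ and $\beta$, and (7) holds for every use of $\mathrm{Add}$. By item 4, the sum of $\mu$ over either list of an equation is $\mu(w)-\mu(p_0)$, where $w$ is the shared last variable. So the two sums are equal and are at most $\frac12$.

The trivial equations now give $\mu(p_i)\le\frac1{10}$ for $i\ge1$. Hence $\tau(p_i)<\frac12$ by (5). Also $\tau(p_i)>0$, because $p_i$ is true at a play. By item 2,
$$\tau(p_0)=\tfrac12,\qquad\tau(p_i\vee p_0)=\tau(p_i)+\tau(p_0)<1.$$

By Lemma 1, the upset of $p_i\vee p_0$ on $H$ absorbs the upsets of $p_i$ and $p_0$. By Lemma 8, the upsets of $p_i$, $p_0$, and $p_i\vee p_0$ are $Q(L,k_i)$, $Q(L,h)$, and $Q(L,k_i+h)$ for some positive integers $k_i$ and $h$. Neither $L$ nor $h$ depends on $i$, since they are the union and the common size of the minimal members of the upset of $p_0$.

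Put $q=|L|+1$. By (4), item 3, and the identity $\operatorname{tri}(k+h)=\operatorname{tri}(h)+hk+\operatorname{tri}(k)$,
$$\mu(p_i)=\frac{\operatorname{tri}(k_i)}{q(q+1)},\qquad\mu(d_i)=\frac{hk_i+\operatorname{tri}(k_i)}{q(q+1)}.\tag{8}$$

For an equation between sums of triangular numbers, equality of the two list sums is that equation divided by $q(q+1)$. For a linear equation, the triangular numbers cancel and leave $h\sum_{i\in I}k_i=h\sum_{j\in J}k_j$. Therefore $k_1,\dots,k_m$ solve $\mathcal E$. ∎

**Lemma 13.** *If $\mathcal E$ has a solution in positive integers, then $V(\mathcal E)$ is satisfied in an ordinary game.*

*Proof.* Let $k_1,\dots,k_m$ be a solution. Take an integer $h>\max_i k_i$, to be fixed below, and put $q=2h$.

*Target values.* Define $e(p_i)$ and $e(d_i)$ by the right-hand sides in (8), and put
$$e(p_0)=\frac{\operatorname{tri}(h)}{q(q+1)}=\frac{h+1}{8h+4},\qquad e(p_i\vee p_0)=\frac{\operatorname{tri}(k_i+h)}{q(q+1)},\qquad e(w_s)=e(w_{s-1})+e(\chi_s).$$
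Since the $k_i$ solve $\mathcal E$, each shared last variable receives the same value from both lists.

As $h$ grows, $e(p_0)$ tends to $\frac18$ from above, while $e(p_i)$ and $e(d_i)$ tend to $0$ for $i\ge1$. We can therefore fix $h$ so that every use of $\mathrm{Add}(\varphi,\psi,\chi)$ in the verdict satisfies
$$e(\varphi)=e(\psi)+e(\chi),\qquad\tfrac18<e(\psi)<e(\varphi)<\tfrac12,\qquad0<e(\chi)\le\tfrac1{512}.$$

*Families.* Choose an even $n\ge16$ such that $n+2$ is a multiple of the denominators of all the target values. Let $L$ and $R$ be disjoint sets of new agents with $|L|=q-1$ and $|R|=n$, and let $A=\mathcal D\cup L\cup R$.

We assign an upset $G(p)$ to each variable $p$ of the verdict other than $u,u',v,v'$. Put $G(p_0)=Q(L,h)$ and $G(p_i)=Q(L,k_i)$. The remaining variables receive layered families on $R$ from Lemma 10.

- Each $d_i$ and each fresh $w_s$ receives a family whose $\mu$ is its target value.
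- In each use of $\mathrm{Add}(\varphi,\psi,\chi)$, the variables $x$ and $y$ receive families with $\mu=e(\varphi)$ and $\mu=e(\chi)$, respectively.
- In the same use, $z$, $z_1$, and $z_2$ receive families with $\nu=e(\psi)$, $\nu=e(\varphi)$, and $\nu=e(\chi)$, respectively.

In each use of $\mathrm{Add}$, the thresholds of $G(x)$ and $G(z)$ exceed $\frac18$. By (5), the threshold of $G(y)$ is at most $\frac1{16}$. Hence (6) gives
$$G(x)\cup G(y)\cup G(z)=G(y).\tag{9}$$
We regard each layered family as an upset on $H$ by ignoring the agents outside $R$. This does not change its function $g$. None of the families $G(p)$ contains $\varnothing$.

*The game.* Each agent either stays idle or chooses one variable of the verdict. The outcome is the following truth assignment.

- Each of $u$ and $u'$ is false exactly when $a$ chooses it.
- Each of $v$ and $v'$ is false exactly when $b$ chooses it.
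- Any other variable $p$ of the verdict is false exactly when the agents in $H$ who choose $p$ form a set in $G(p)$.

This game is ordinary. Consider the play at which everybody is idle. All variables of the verdict are true there, and so is the propositional formula in every finding.

The formula $u$ is false exactly when $a$ chooses $u$, and $u\to u'$ is false exactly when she chooses $u'$. The same holds for $b$, $v$, and $v'$. No coalition can prevent $\top$. Thus item 1 holds. The arguments of $\alpha$ and $\beta$ do not depend on the actions of $a$ and $b$, so item 5 holds.

The agents outside a coalition may all stay idle, and by acting they can only make more variables false. Consequently, the upset on $H$ of each variable $p$ other than $u,u',v,v'$ is $G(p)$. The upset of $\sigma=x\wedge y\wedge z$ is $G(x)\cup G(y)\cup G(z)$, which equals $G(y)$ by (9). The upset of $p_i\vee p_0$ is $Q(L,k_i+h)$, because each agent chooses at most one variable.

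It follows that $\tau(p_0)=\frac12$ and $\tau(p_i\vee p_0)-\tau(p_i)=h/q=\frac12$. So item 2 holds by Lemma 11. Each argument of each $\mathrm{Add}(\varphi,\psi,\chi)$ has $\mu$ equal to its target value, and $\mu(\sigma)=e(\chi)$. Hence all the equations in the table hold, and items 3 and 4 hold by Lemma 11. ∎

**Theorem 4.** *Suppose that there are at least two defendants and that games may have any finite number of agents.*

1. *Satisfiability of verdicts is $\Sigma^0_1$-complete, even for verdicts that mention only two defendants and only the shares $0$, $\frac12$, and $1$.*
2. *Validity of formulas in $\Phi$ is $\Pi^0_1$-complete.*
3. *Let $\mathcal K$ be any class of games that contains all ordinary games. Then satisfiability of these verdicts in $\mathcal K$ is undecidable, and no logical system with a recursively enumerable set of theorems is sound and complete for $\Phi$ over $\mathcal K$.*

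*Proof.* The verdict $V(\mathcal E)$ is computable from $\mathcal E$ and has the stated form. By Lemmas 12 and 13, it is satisfiable in $\mathcal K$ if and only if $\mathcal E$ is solvable. By Lemma 9, satisfiability of such verdicts in $\mathcal K$ is $\Sigma^0_1$-hard. Hence validity of their negations is $\Pi^0_1$-hard, and the formulas valid in $\mathcal K$ are not recursively enumerable. For the class of all games, Lemma 7 gives the matching upper bounds. ∎

**Corollary 1.** *For every computable function $f$, there is a satisfiable verdict $V$ about two defendants, with shares in $\{0,\frac12,1\}$, such that every game satisfying $V$ has more than $f(|V|)$ agents.*

*Proof.* Otherwise case 2 of Theorem 3 would decide the satisfiability of these verdicts. ∎

## Conclusion

The blame of coalitions has a simple complete logic. When the Shapley value divides that blame in a finite population of unknown size, an effective complete logic exists exactly when the language names a single agent. With two names, no algorithm can even check whether a list of findings of none, half, or all of the blame describes a possible game.

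Three questions remain open here. Our reduction uses exact equalities, and we do not know whether systems of strict inequalities between shares are also undecidable. It relies on the uniform weight in formula (1), so it does not cover other indices, such as the Banzhaf index. Finally, it treats the blame of a coalition as all or nothing, and does not settle the logic of Friedenberg and Halpern's graded group blame.
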